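# A ONE-POINT PROOF OF THE MATÉRN TYPE III LIKELIHOOD

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Matérn Type III process is obtained from a Poisson process by visiting the points in time order and deleting each one that lies too close to an earlier survivor. For finite intensity measures, Huber and Wolpert found the density of the survivors and their time marks. In this paper their theorem is derived directly from the definition of a finite Poisson process, by removing a single deleted point. This gives a one-step recursion in the number of deleted points, whose solution is the density. No Palm distribution, multivariate Mecke formula or joint density of kept and deleted points is needed. The same argument covers probabilistic thinning. A short proof of the validity of Huber and Wolpert's bounding chain is also given.

*Keywords:* Exchangeability; hard core; likelihood; point process; thinning.

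AMS Subject Classification: Primary 60G55; Secondary 62M30, 65C05.

## 1. Introduction

Trees, towns and adsorbed particles tend to keep their distance from one another. Matérn [10] modeled such patterns by deleting points from a Poisson process. In his third model the points arrive one after another, and a newcomer is kept unless a point already kept lies within distance $R$. The fate of a point can depend on an arbitrarily long chain of predecessors, so it is not obvious that the model has a usable likelihood.

Huber and Wolpert [5, Theorem 2.1] showed that the density of the kept points and their arrival times has a closed form, and built their method of inference on it. Other derivations were given by Rao, Adams and Dunson [12] and by Alie, Stephens and Schmidt [1]. The formula also follows from the theory of Poisson stopping sets [7, 8, 9]. Each of these arguments uses a formula for splitting off or inserting arbitrarily many Poisson points at once. The proof given here moves only one point. It uses the symmetry of an independent sample and the ratio of two consecutive Poisson probabilities.

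Section 2 defines the process, reviews the earlier proofs, and proves the density theorem. Section 3 applies the argument to soft core models. Section 4, which is independent of the rest, treats the other theorem of [5], on bounding chains. Section 5 summarizes the comparison with earlier work.

## 2. The Matérn Type III Process

Let $\mathcal S$ be a Borel subset of a complete separable metric space, and let $\mu$ be a Borel measure with $0<\mu(\mathcal S)<\infty$. Atoms are allowed. Fix $\theta=(\lambda,R)$ with $\lambda,R>0$, let $m$ be Lebesgue measure on $(0,1]$, and set
$$
\Lambda_\theta:=\lambda\,(\mu\otimes m),\qquad c:=\lambda\mu(\mathcal S).
$$
The *primary* process is the Poisson process on $\mathcal S\times(0,1]$ with mean $\Lambda_\theta$. That is,
$$
Z=\{U_1,\dots,U_N\},
$$
where $N,U_1,U_2,\dots$ are independent, $N$ is Poisson with mean $c$, and each $U_i$ has distribution $\Lambda_\theta/c$.

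Each point has a location and a time mark. The marks are almost surely distinct, so a *configuration* will mean a finite subset of $\mathcal S\times(0,1]$ with distinct marks. A single letter $x$ denotes the locations and marks together, written $(x,t)$ in [5]. Let $\#(x)$ be the number of points of $x$. Let $\rho(x)$ be the least distance between the locations of two of its points, with $\rho(x)=\infty$ if $\#(x)<2$. The *shadow* of $x$ and its *area* are
$$
D(x):=\bigcup_{(s,t)\in x}B_R(s)\times(t,1],\qquad A_\theta(x):=\Lambda_\theta\big(D(x)\big),
$$
where $B_R(s)$ is the open ball of radius $R$ about $s$.

To thin a configuration, visit its points in order of increasing time. A point is *hidden* if it lies in the shadow of the points seen so far, and *seen* otherwise. The Matérn III process $X$ is the set of seen points of $Z$. Thinning involves finitely many comparisons of times and distances, so it is measurable, and $A_\theta$ is measurable by Fubini's theorem.

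### 2.1. Connection with earlier proofs

Huber and Wolpert [5] represent $X$ as the output of a rejection sampler. They use Palm distributions to condition on a candidate configuration. They then find the acceptance probability by superposing two Poisson processes and splitting the union with fair coins.

Rao *et al.* [12, Theorem 2] pass through the joint density of the seen and hidden points. Alie *et al.* [1, Theorem 1 and Appendix D] obtain that joint density from a colouring theorem, which accounts for the ways of dividing the primary points into two classes.

The shortest route with general tools treats the complement of $D(X)$ as a stopping set; see [9, Appendix A] and [8, Corollary 4.5]. One checks that $X$ is the only subset $x$ of $Z$ with $x=Z\setminus D(x)$, sums over all subsets of $Z$, and applies the multivariate Mecke formula and the Poisson void probability.

Closest to the present argument are the proofs of the spatial Markov property by Last and Molchanov [8, Theorem 2.2] and Khezeli [7, Theorem 1.4]. They insert any finite number of points outside a stopping set and compute all factorial moments by the multivariate Mecke formula. They then identify the conditional law through Laplace functionals or a moment uniqueness theorem. Observation (2.2) below is the one-point case of their insertion property.

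The remaining ingredients are classical. The symmetry step is the one Efron [3] used to count the vertices of a random convex hull. Averaged over $N$, it is an instance of Mecke's one-point formula [11]. Describing a Poisson law by a one-step recursion is familiar from the Chen–Stein method [2]. The contribution here is to run that recursion down to the event that nothing is hidden, where the law of $X$ is already known.

### 2.2. The likelihood function

**Theorem 2.1** (Huber and Wolpert [5]). *With respect to the Poisson process with finite mean measure $\mu\otimes m$, the seen points and their time marks have density*
$$
f(x\mid\theta)=\mathbf 1_{\{\rho(x)\ge R\}}\,\lambda^{\#(x)}\,e^{\mu(\mathcal S)(1-\lambda)}\exp\{A_\theta(x)\}.\tag{2.1}
$$
*The indicator may be written $\mathbf 1_{\{\rho(x)>R\}}$ if the pairs at distance exactly $R$ form a $\mu\otimes\mu$-null set. If shadows are formed from closed balls, the formula holds with $\mathbf 1_{\{\rho(x)>R\}}$ for every finite $\mu$.*

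*Proof.* Let $X_n$ be the set of seen points of $\{U_1,\dots,U_n\}$ and $K_n$ the number of hidden ones. Then $X=X_N$; put $K:=K_N$. Adding $U_n$ to $\{U_1,\dots,U_{n-1}\}$ changes no decision made before the time mark of $U_n$, and only earlier points can shade $U_n$. If $U_n$ is hidden, it changes no later decision either. Hence
$$
U_n\notin X_n\iff U_n\in D(X_{n-1}),\quad\text{and in that case }X_n=X_{n-1}.\tag{2.2}
$$

Let $h\ge0$ be measurable and $n,k\ge1$, and write $\mathrm E[Y;F]$ for $\mathrm E[Y\mathbf 1_F]$. Then
$$
\begin{aligned}
k\,\mathrm E[h(X_n);\,K_n=k]
&=n\,\mathrm E[h(X_n);\,K_n=k,\ U_n\notin X_n]\\
&=n\,\mathrm E[h(X_{n-1});\,K_{n-1}=k-1,\ U_n\in D(X_{n-1})]\\
&=(n/c)\,\mathrm E[h(X_{n-1})A_\theta(X_{n-1});\,K_{n-1}=k-1].
\end{aligned}
$$
The first line holds by symmetry, since $K_n=\sum_{i\le n}\mathbf 1_{\{U_i\notin X_n\}}$. The second is (2.2), and the third integrates over $U_n$. Multiply by $\mathrm P(N=n)$ and sum over $n\ge1$. Since $(n/c)\,\mathrm P(N=n)=\mathrm P(N=n-1)$,
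$$
k\,\mathrm E[h(X);\,K=k]=\mathrm E[h(X)A_\theta(X);\,K=k-1].\tag{2.3}
$$
As $h$ is arbitrary, (2.3) can be iterated down to $K=0$, giving
$$
\mathrm E[h(X)]=\sum_{k\ge0}\mathrm E\Big[h(X)\frac{A_\theta(X)^k}{k!};\,K=0\Big]
=\mathrm E\big[h(X)e^{A_\theta(X)};\,K=0\big].\tag{2.4}
$$

Nothing is hidden exactly when $\rho(Z)\ge R$, and then $X=Z$. So (2.4) says that $X$ has density $\mathbf 1_{\{\rho\ge R\}}e^{A_\theta}$ with respect to the law of $Z$. Finally, the law of the $U_i$ does not depend on $\lambda$, while $\mathrm P(N=n)$ is $\lambda^ne^{\mu(\mathcal S)(1-\lambda)}$ times its value at $\lambda=1$. This proves (2.1).

Under the null set condition, $\{\rho=R\}$ has probability zero for the reference process. With closed balls, the only change in the proof is that $K=0$ exactly when $\rho(Z)>R$. ∎

The statement in [5] combines open balls with the strict inequality. Theorem 2.1 gives exactly that statement under the null set condition, which holds for instance when $\mu$ has a Lebesgue density on Euclidean space. The condition is also necessary for that form. If it fails, (2.1) gives positive probability to two-point configurations with $\rho=R$, so the weak inequality must be used.

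Under the reference process the marks are independent and uniform given the locations. Integrating (2.1) over the marks therefore gives the likelihood of the observed locations, Equation (2.6) of [5].

## 3. Soft core processes

Rao *et al.* [12] allow deletion to be random, and the same proof gives their formula. Let $H(u,x)\in[0,1]$ be jointly measurable and depend on $x$ only through its points earlier than $u$. Give each $U_i$ an independent uniform variable $V_i$ on $(0,1]$. Hide $U_i$ when $V_i\le H(U_i,x)$, where $x$ is the set of points seen so far. Random radii can be included by making the radius part of the location.

**Theorem 3.1** (compare [12, Theorem 2]). *Under this rule, put $A_\theta(x):=\int H(u,x)\,\Lambda_\theta(du)$. With respect to the Poisson process with finite mean measure $\mu\otimes m$, the seen points have density*
$$
\lambda^{\#(x)}\,e^{\mu(\mathcal S)(1-\lambda)}\exp\{A_\theta(x)\}\prod_{u\in x}\{1-H(u,x)\}.
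$$

*Proof.* The pairs $(U_i,V_i)$ are independent and identically distributed, and (2.2) holds with the event $V_n\le H(U_n,X_{n-1})$ in place of $U_n\in D(X_{n-1})$. Given the first $n-1$ pairs, this event has probability $A_\theta(X_{n-1})/c$. So (2.3) and (2.4) follow as before. Again $X=Z$ when $K=0$, and now $\mathrm P(K=0\mid Z)=\prod_{u\in Z}\{1-H(u,Z)\}$. The passage to $\lambda=1$ is unchanged. ∎

## 4. The bounding chain for time marks

To sample the time marks $T=(T_1,\dots,T_n)$ of seen locations $s_1,\dots,s_n$, Huber and Wolpert use a Metropolis chain together with bounds $T^{\rm lo}\le T\le T^{\rm hi}$. Their Theorem 4.1 says that a step preserves the bounds. Its three cases reduce to the monotonicity of one function.

A step draws an index $i$, a proposed mark $t$, and a Poisson process $W$ with mean $\Lambda_\theta$ on $B_R(s_i)\times(0,1]$. These are shared by the chain and its bounds. Let $C(T):=\bigcup_{j\ne i}B_R(s_j)\times(T_j,1]$ be the shadow of the other points, and define
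$$
\psi(a,C):=\begin{cases}t&\text{if every point of $W$ with mark in $(a,t]$ lies in $C$,}\\ a&\text{otherwise.}\end{cases}
$$
When $t\le a$ the interval is empty and the test is passed. Only coordinate $i$ changes, and Algorithms 4.4 and 4.5 of [5] make the updates
$$
T_i\leftarrow\psi\big(T_i,C(T)\big),\qquad
T_i^{\rm lo}\leftarrow\psi\big(T_i^{\rm lo},C(T^{\rm hi})\big),\qquad
T_i^{\rm hi}\leftarrow\psi\big(T_i^{\rm hi},C(T^{\rm lo})\big).\tag{4.1}
$$
Indeed, those algorithms always accept a decrease. They accept an increase from $a$ to $t$ when $W$ misses the shadow lost, which is $\{B_R(s_i)\times(a,t]\}\setminus C$ for the indicated set $C$. The exchange of upper and lower bounds in (4.1) is the antimonotone device of Kendall [6] and Häggström and Nelander [4].

**Theorem 4.1** (Huber and Wolpert [5]). *The updates (4.1) preserve the coordinatewise inequalities $T^{\rm lo}\le T\le T^{\rm hi}$.*

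*Proof.* Since $C(T^{\rm hi})\subseteq C(T)\subseteq C(T^{\rm lo})$, it suffices to show that $\psi(a,C)\le\psi(a',C')$ whenever $a\le a'$ and $C\subseteq C'$. If $(a,C)$ passes the test, so does $(a',C')$, and both values are $t$. If it fails, then $a<t$, and $\psi(a,C)=a\le\min(a',t)\le\psi(a',C')$. ∎

## 5. Discussion

The theorems above are known, and the gain is in what their proofs require. Compared with the arguments reviewed in Section 2.1, the proof of Theorem 2.1 saves work in three places.

- **Thinning.** It does not describe all the primary configurations that thin to a given one. It needs only the effect (2.2) of one added point.
- **Poisson calculus.** It has no sum over subsets, colouring theorem or Palm conditioning, and the only point integrated out is $U_n$. The stopping set derivation is also brief once the multivariate Mecke formula is granted, but here no result about point processes is assumed.
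- **Identifying the law.** It needs no normalizing constant and no uniqueness theorem for moments or transforms, because (2.4) is already the required identity.

The argument also explains the exponential factor. By (2.3), the number of hidden points is Poisson with mean $A_\theta(X)$ given $X$, in agreement with [12, Corollary 3]. Thus a fraction $e^{-A_\theta(x)}$ of the occurrences of $x$ as a seen configuration are those in which $x$ was the whole primary process. The density is the Poisson density of those occurrences divided by that fraction.

## References

[1] Alie, R., Stephens, D. A. and Schmidt, A. M. (2022). On data augmentation in point process models based on thinning procedures. arXiv:2203.06743. Also titled *Bayesian analysis of sigmoidal Gaussian Cox processes via data augmentation*.

[2] Chen, L. H. Y. (1975). Poisson approximation for dependent trials. *Ann. Probab.* **3,** 534–545.

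[3] Efron, B. (1965). The convex hull of a random set of points. *Biometrika* **52,** 331–343.

[4] Häggström, O. and Nelander, K. (1999). On exact simulation of Markov random fields using coupling from the past. *Scand. J. Stat.* **26,** 395–411.

[5] Huber, M. L. and Wolpert, R. L. (2009). Likelihood-based inference for Matérn type III repulsive point processes. *Adv. Appl. Prob.* **41,** 958–977. Numbering follows the version of 7 April 2009.

[6] Kendall, W. S. (1998). Perfect simulation for the area-interaction point process. In *Probability Towards 2000*, ed. L. Accardi and C. C. Heyde. Springer, New York, pp. 218–234.

[7] Khezeli, A. (2026). On stopping sets and continuous-time decision trees. arXiv:2610.22011.

[8] Last, G. and Molchanov, I. (2026). Efron type identities for stopping sets and Poisson hulls. arXiv:2608.06038, version of 15 October 2026.

[9] Last, G., Peccati, G. and Yogeshwaran, D. (2023). Phase transitions and noise sensitivity on the Poisson space via stopping sets and decision trees. *Random Struct. Algor.* **63,** 457–511.

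[10] Matérn, B. (1986). *Spatial Variation*, second ed. Vol. 36 of *Lecture Notes in Statistics*. Springer, New York.

[11] Mecke, J. (1967). Stationäre zufällige Maße auf lokalkompakten Abelschen Gruppen. *Z. Wahrscheinlichkeitstheorie verw. Geb.* **9,** 36–58.

[12] Rao, V., Adams, R. P. and Dunson, D. (2017). Bayesian inference for Matérn repulsive processes. *J. Roy. Stat. Soc.* B **79,** 877–897. Numbering follows arXiv:1308.1136.
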